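# The Critical Crowd Size for Online Learning from Peers with Heterogeneous Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with expert advice when outcomes are never revealed, so that experts can only be scored against one another. The $N$ experts err independently, each with probability at most $(1-\gamma)/2$, and an adversary resets every error rate in every round. For time-varying error rates, Liu and Helmbold proved a competitive ratio larger than 5. We determine how far such a guarantee can be improved as $\gamma\to0$. The crowd has a critical size
$$N^*(\gamma)=\frac{\ln^2(1/\gamma)}{2\pi\gamma}.$$
Below $(1-\varepsilon)N^*$ every algorithm has linear regret, and above $(1+\varepsilon)N^*$ the regret can be kept bounded forever. A majority vote of $N^*$ experts can still be almost a coin flip. We also find the sharp exponent of the best competitive ratio for algorithms that select from past scores, and show that bounded regret must be exponential in $1/(\gamma^2N)$.

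## 1 Introduction

Suppose that in each round $t=1,\dots,T$, each of $N$ experts predicts a binary outcome $y_t$ and an algorithm follows one of them. Let $L_i$ count the mistakes of expert $i$, and let $L_{\rm alg}$ count those of the algorithm, averaged in each round over its coin flips. The algorithm wants small regret
$$R_T:=L_{\rm alg}-\min_i L_i ,$$
but it never observes an outcome or a loss.

Liu and Helmbold [12] approach this problem by aggregating the predictions into a *reference answer* $\hat y_t$, scoring the experts against it, and passing the scores to a standard online algorithm. If the error rate $\eta_t$ of the reference answer is constant, the regret grows like $\sqrt T$. Some questions are harder than others, however, and their Section 4.3 lets $\eta_t$ vary. There they flip $\hat y_t$ at random to bring the error rates closer together. They prove that $R_T$ is at most a sublinear term plus a multiple of $\min_iL_i$. The multiple exceeds 4, and it diverges as the reference answer becomes weak.

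We ask how nearly constant the error rate of a reference answer can be made, and how many peers it takes to remove the multiplicative loss. If every expert has edge $\gamma$ over guessing, a majority vote needs about $1/\gamma^2$ peers to become reliable. The answer to our second question is close to the square root of this number.

**Contributions and Outline:** Section 2 defines the model and the *peer bias* $\beta_K$, which measures the heterogeneity that no aggregation of $K$ votes can remove. It then states the main result, the critical size $N^*$ with its exact leading constant (Theorem 1). Section 3 shows that $\beta_K$ decays like $\exp(-\pi\gamma K/\ln(1/\gamma))$ (Theorem 2). Section 4 turns this estimate into algorithms and lower bounds. For algorithms that select from past scores, as those of [12] do, the best competitive ratio is $1+\Theta(\beta_{N-2})$ (Theorem 3). Between $N^*$ and $1/\gamma^2$ experts, the best horizon-free regret is exponential in $1/(\gamma^2N)$, up to logarithmic factors in the exponent (Theorem 4). The proofs are in the Appendix.

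**Related work:** Estimating accuracies without labels goes back to Dawid and Skene [5]. That work, and the minimax analysis of Bonald and Combes [3], keep each worker's accuracy fixed across tasks. Online learning with adversarially varying label noise is understood when some expert is always right [1, 15]. Without that assumption, Resler and Mansour [14] show that unobserved variable noise on the losses forces linear regret. In these online models the feedback arrives after the decision, and the number of peers plays no role.

The closest statistical problem is to estimate the fraction of coins biased towards heads. Lee and Valiant [10] find its sample complexity under a margin condition, and [8] estimates related threshold quantities through polynomial approximations of the sign. In both, all answers to one question have the same bias. Under that restriction $\beta_K$ would be the error of the best degree-$K$ approximation to the sign on $[-1,-\gamma]\cup[\gamma,1]$, which decays roughly like $e^{-\gamma K}$ (Eremenko and Yuditskii [7]). Our experts have individual error rates, and this changes the exponent by an unbounded factor. We know of no earlier estimate for this case.

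We borrow three techniques. Dualizing the search for an estimator and bounding the dual by complex analysis comes from population recovery [11, 13]. Our polynomial construction is a quantitative form of the classical Faber and Bernstein–Walsh argument [9]. Using a comparison between two sampled actions to get horizon-free regret is due to Bhaskara et al. [2], and Di Gregorio et al. [6] analyze it for exponential weights with noisy comparisons. Both of these papers observe the true losses afterwards.

## 2 Heterogeneous Peers and Main Result

### 2.1 Preliminaries

**Prediction model.** Labels are $\pm1$ and $\gamma\in(0,1)$ is known. Round $t$ proceeds as follows.

- Nature chooses $y_t$ and *reliabilities* $m_t\in[\gamma,1]^N$. It may randomize and may use the earlier rounds.
- Given these choices and the past, the predictions $x_{i,t}\in\{\pm1\}$ are independent, with $\mathbb P(x_{i,t}\ne y_t)=(1-m_{i,t})/2$.
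- The algorithm sees the predictions and selects an expert $a(t)$. Nothing else is revealed.

The order of play is that of [12]. Independence of all the experts is a stronger assumption than the independence of two groups used there. Our lower bounds hold in spite of it, and our algorithms use it.

Write $\ell_{i,t}=\mathbf 1\{x_{i,t}\neq y_t\}$. Let $V_T(N,\gamma)$ be the minimax value of $\mathbb E R_T$, for algorithms that may know $T$. Throughout,
$$\lambda:=\ln(1/\gamma),\qquad N^*(\gamma):=\frac{\lambda^2}{2\pi\gamma}.$$
Unless stated otherwise, $o(1)$ depends only on $\gamma$ and tends to 0 with it.

**Reference answers.** A reference answer $\hat y$ is a possibly randomized $\pm1$-valued function of $K$ votes. Its reliability is $\mathbb E[y\hat y]=1-2\mathbb P(\hat y\ne y)$. Its *spread* is the ratio of its largest to its smallest reliability over all choices of Nature. The spread is infinite if the smallest reliability is not positive.

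### 2.2 Peer bias

Let $P_m$ be the product distribution on $\{\pm1\}^K$ with mean vector $m$. For $h:\{\pm1\}^K\to\mathbb R$, write $h(m)=\mathbb E_{P_m}h$. This is the multilinear extension of $h$.

**Definition 1.** The *peer bias* of $K$ votes is
$$\beta_K=\beta_K(\gamma):=\min_{h\text{ odd}}\ \max_{m\in[\gamma,1]^K}|h(m)-1| .$$

Applied to the votes, an optimal $h$ has expectation within $\beta_K$ of $y$, whatever the error rates are.

**Fact 1.** *The least spread of a reference answer built from $K\ge1$ votes is $(1+\beta_K)/(1-\beta_K)$.*

Flipping a reference answer with a fixed probability scales all its reliabilities equally, so the spread does not change. The optimal rule flips with a probability that depends on the vote count.

### 2.3 The critical size

The threshold comes from comparing two quantities. Suppose two experts disagree and the other $K=N-2$ act as referees. Even an infinite history reveals how often each of the two is right only up to an error of order $\beta_K$. On the other hand, the referees' current votes favor the correct expert. On the hardest instances near the threshold, following them gains $\gamma^{1/2+o(1)}$ over a coin flip.

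Regret is bounded when this gain outweighs the bias, and linear in the opposite case. Since $\beta_K\approx e^{-\pi\gamma K/\lambda}$, the two balance when $\pi\gamma K/\lambda=\lambda/2$.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. The following hold for all sufficiently small $\gamma$.*

*(a) If $2\le N\le(1-\varepsilon)N^*(\gamma)$, then $V_T(N,\gamma)\ge\sqrt\gamma\,T$ for every $T$.*

*(b) If $N\ge(1+\varepsilon)N^*(\gamma)$, there is an algorithm with $\mathbb ER_T\le C\ln N$ for every $T$, where $C$ depends only on $\gamma$ and $\varepsilon$. With probability at least $1-\delta$, it has $R_T\le C\ln(N/\delta)$ for all $T$ simultaneously.*

Part (a) uses i.i.d. rounds. It holds even for algorithms that may output any label.

## 3 Computing the Peer Bias

### 3.1 A dual problem about even polynomials

For $\sigma=(\sigma_0,\dots,\sigma_K)\in\mathbb R^{K+1}$ put
$$G_\sigma(w):=\sum_{n=0}^K\sigma_n(1+w)^n(1+\gamma w)^{K-n}.$$
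Index $n$ stands for a crowd in which $n$ voters are infallible and the others have reliability $\gamma$. Call $\sigma$ *invisible* if $G_\sigma$ is even. As Lemma 7 will show, the signed mixture of these crowds then votes in the same way for both outcomes.

**Lemma 1.** *We have $\beta_K=\max\{\sum_n\sigma_n:\ \sigma\text{ invisible},\ \|\sigma\|_1\le1\}$. If $\gamma\le1/5$, an optimal $h$ satisfies $|h|\le2\cdot4^K$.*

### 3.2 Matching estimates

In the variable $\zeta=1/w$, the condition $\|\sigma\|_1\le1$ bounds $G_\sigma$ on a half-plane. Evenness bounds it on the opposite half-plane. Between them lies a strip of width about 1, which contains the only pole. The influence of this pole decays like $e^{-\pi|\operatorname{Im}\zeta|}$ along the strip, and falls below $\gamma$ at height $\lambda/\pi$. This height determines the exponent.

**Lemma 2.** *For all $K\geq1$, every invisible $\sigma$ with $\|\sigma\|_1\le1$ has $\sum_n\sigma_n\le\exp(-(\pi-o(1))\gamma K/\lambda)$.*

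Theorem 1(a) needs more than a converse to Lemma 2. The crowds in the mixture must contain few infallible voters, since otherwise their votes would give away the outcome.

**Lemma 3.** *For sufficiently small $\gamma$ and all $K\ge1/\gamma$, there is an invisible $\sigma$ with*
$$\sum_n\sigma_n=\exp\Big(-(\pi+o(1))\frac{\gamma K}{\lambda}\Big),\qquad\sum_n|\sigma_n|\le\lambda^2,\qquad\sum_nn|\sigma_n|\le\lambda^4 .$$

Lemmas 1–3 immediately give the following.

**Theorem 2.** *As $\gamma\to0$, uniformly over $K\ge1/\gamma$,*
$$\lambda^{-2}\exp\Big(-(\pi+o(1))\frac{\gamma K}{\lambda}\Big)\le\beta_K\le\exp\Big(-(\pi-o(1))\frac{\gamma K}{\lambda}\Big).$$

In particular, a reference answer can have spread tending to 1 as soon as $K\gg\lambda/\gamma$.

## 4 From Peer Bias to Regret

### 4.1 A peer score that rewards dissent

**Definition 2.** A *$(\beta,g,H)$-referee system*, with $\beta,g\in(0,1]$, assigns to every unordered pair $\{i,j\}$ two functions of the other $N-2$ predictions, $h_{ij}\in[-H,H]$ and $\phi_{ij}\in\{\pm1\}$. For every choice of Nature they must satisfy
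$$|\mathbb E[yh_{ij}]-1|\le\beta,\qquad\mathbb E[y\phi_{ij}]\ge g .$$

We take $h_{ij}$ from Definition 1 and let $\phi_{ij}$ be a majority vote. The following estimate is standard.

**Lemma 4.** *The majority of $K$ votes, with one vote dropped if $K$ is even, has reliability at least $\frac14\min\{1,\gamma\sqrt K\}$.*

We use exponential weights [4], $q_{i,t}\propto\exp(-\theta\sum_{t'<t}s_{i,t'})$, normalized to sum to 1. Omitting $t$, the peer score is
$$s_i:=\sum_{j\ne i}q_j\,h_{ij}\,\frac{x_j-x_i}{2}-\kappa D_i,\qquad D_i:=\sum_jq_j\mathbf 1\{x_i\ne x_j\}.$$
The first term estimates how much expert $i$'s loss exceeds the weighted average. The second is a reward for dissent, which offsets the bias of that estimate.

**Lemma 5.** *Suppose a $(\beta,g,H)$-referee system is given.*

*(a) Let $T\ge\ln N$, $\kappa=\beta$ and $\theta=\sqrt{\ln N/T}/(H+1)$. Draw $a(t)$ from $q_t$. Then for every $i$,*
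$$(1-2\beta)\,\mathbb EL_{\rm alg}\le\mathbb EL_i+2(H+1)\sqrt{T\ln N}.$$

*(b) Suppose $\beta\le g/8$, and let $\kappa=g/4$ and $\theta=g/(16(H+2)^2)$. Draw $I,J$ independently from $q_t$. Select $I$ if they agree, and otherwise the one who agrees with $\phi_{IJ}$. Then $\mathbb ER_T\le2\theta^{-1}\ln N$ for all $T$. With probability at least $1-\delta$, $\sup_TR_T\le\theta^{-1}\ln(N^2/\delta)$.*

### 4.2 Two crowds that look the same

Call an algorithm *committed* if it chooses $a(t)$ before looking at the predictions of round $t$. The algorithms of [12] and of Lemma 5(a) are committed. Let $\mathrm{CR}(N,\gamma)$ be the infimum of all $c$ for which committed algorithms can guarantee $\mathbb EL_{\rm alg}\le c\min_i\mathbb EL_i+o(T)$ as $T\to\infty$, uniformly over Nature.

For a finitely supported signed measure $\sigma$ on $[\gamma,1]^K$, define
$$\mu=\sum_m\sigma(m),\qquad\alpha=\frac12\Big\|\sum_m|\sigma(m)|(P_m-P_{-m})\Big\|_1,\qquad\Delta=\Big\|\sum_m\sigma(m)(P_m-P_{-m})\Big\|_1 .$$
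In our lower bounds, $\mu$ is the hidden advantage of one expert over another, $\alpha$ is the value of the current votes, and $\Delta$ bounds what one round reveals about which expert is better.

**Lemma 6.** *Let $K=N-2$ and $\sum_m|\sigma(m)|=1$. Then*
$$V_T(N,\gamma)\ge\tfrac14(1-\gamma)(\mu-\alpha)\,T-\Delta T^2 .$$
*If $\Delta=0$ and $\mu<1$, then also $\mathrm{CR}(N,\gamma)\ge1/(1-\mu)$.*

A vector $\sigma\in\mathbb R^{K+1}$ defines such a measure: spread $\sigma_n$ evenly over the points of $\{\gamma,1\}^K$ with $n$ coordinates equal to 1.

**Lemma 7.** *For $K\ge1$, this measure has $\alpha\le2K^{-1/2}\sum_n|\sigma_n|(n+\gamma K)$. If $\sigma$ is invisible, then $\Delta=0$.*

### 4.3 The optimal competitive ratio

The next theorem applies to every choice of reference answer, peer score and online algorithm in the template of [12].

**Theorem 3.** *If $N\ge3$ and $\beta_{N-2}<1/2$, then*
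$$1<\frac1{1-\beta_{N-2}}\le\mathrm{CR}(N,\gamma)\le\frac1{1-2\beta_{N-2}} .$$
*In particular, in the limit $\gamma\to0$ and $\gamma N/(\lambda\ln\lambda)\to\infty$,*
$$\mathrm{CR}(N,\gamma)=1+\exp\Big(-(\pi+o(1))\frac{\gamma N}{\ln(1/\gamma)}\Big).$$

Thus the ratio can be brought exponentially close to 1, but no finite crowd gives a committed algorithm sublinear regret.

### 4.4 The cost of a small crowd

The constant in Theorem 1(b) is large because $h$ takes large values. Some such cost is unavoidable while the majority vote is weak.

**Theorem 4.** *For each $\varepsilon\in(0,1)$ there are $\nu_0,C_1,C_2>0$ with the following property. If $N\ge\max\{2,(1+\varepsilon)N^*(\gamma)\}$ and $\nu:=\gamma^2N\le\nu_0$, then*
$$\exp\Big(\frac{C_1}{\nu}\Big)\le\sup_TV_T(N,\gamma)\le\exp\Big(\frac{C_2\ln^4(1/\nu)}{\nu}\Big).$$

## 5 Concluding remarks

With heterogeneous error rates, two crowd sizes matter. Learning without outcomes becomes possible at $\ln^2(1/\gamma)/(2\pi\gamma)$ experts, and it remains exponentially expensive until the crowd approaches $1/\gamma^2$.

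The threshold is asymptotic in $\gamma$, and we have not determined the width of the transition. The factor $\ln^4(1/\nu)$ in Theorem 4 may not be optimal. It would also be useful to know how much dependence among the experts the threshold tolerates.

## Appendix

### Notation

| Symbol | Meaning |
|---|---|
| $\gamma$, $\lambda$ | least reliability of an expert, and $\ln(1/\gamma)$ |
| $P_m$ | law of independent signs with means $m$ |
| $e_k$ | $k$-th elementary symmetric polynomial |
| $m^{(n)}$ | a point of $\{\gamma,1\}^K$ with $n$ coordinates equal to 1 |
| $b$ | $(1+\gamma)/2$ |
| $\tau(\zeta)$ | $\tan(\pi\zeta/(4b))$, which maps the strip $-b<\operatorname{Re}\zeta<b$ conformally onto the unit disc |

### Proof for Fact 1

Let $A(x)=\mathbb E[\hat y\mid x]$. The reliabilities of $\hat y$ are $A(m)$ and $-A(-m)$ for $m\in[\gamma,1]^K$. Suppose they lie in $[u,v]$ with $u>0$. Then $h(x)=(A(x)-A(-x))/(u+v)$ is odd and $|h(m)-1|\le(v-u)/(v+u)$. Hence $v/u\ge(1+\beta_K)/(1-\beta_K)$.

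A single vote shows that $\beta_K<1$. For an optimal $h$, the choice $A=h/\max_x|h(x)|$ attains the bound. ∎

### Proof for Lemma 1

Averaging $h$ over permutations of the votes does not increase its error. So we may take $h=\sum_{k\text{ odd}}c_ke_k$. By multilinearity, the maximum of $|h(m)-1|$ is attained at some $m^{(n)}$.

Thus $\beta_K$ is the $\ell_\infty$ distance in $\mathbb R^{K+1}$ from the all-ones vector to the span of the vectors $(e_k(m^{(n)}))_n$ with $k$ odd. By duality, this distance is the maximum of $\sum_n\sigma_n$ over vectors with $\|\sigma\|_1\le1$ that are orthogonal to the span. Since $\sum_n\sigma_ne_k(m^{(n)})$ is the coefficient of $w^k$ in $G_\sigma$, orthogonality means that $G_\sigma$ is even.

An optimal $h$ has $|h(m)|\le2$ on $\{\gamma,1\}^K$. Each of $\pm1$ is an affine combination of $\gamma$ and 1 whose coefficients have absolute sum at most $(3+\gamma)/(1-\gamma)\le4$. Applying this in every coordinate gives $|h(x)|\le2\cdot4^K$. ∎

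### Proof for Lemma 2

Let $G=G_\sigma$, so that $\sum_n\sigma_n=G(0)$. We may assume $G(0)\ne0$. Put $u(\zeta)=\ln|G(1/\zeta)|$.

**Step 1: the half-planes.** If $\operatorname{Re}\zeta\le-b$, then $|\zeta+1|\le|\zeta+\gamma|$, so $|G(1/\zeta)|\le|1+\gamma/\zeta|^K$. Since $|\operatorname{Re}\zeta|\ge1/2$,
$$|1+\gamma/\zeta|^2=1-\frac{\gamma(2|\operatorname{Re}\zeta|-\gamma)}{|\zeta|^2}\le1-\frac{2\gamma(1-\gamma)|\operatorname{Re}\zeta|}{|\zeta|^2}.$$
As $G$ is even, we get
$$u(\zeta)\le-\gamma K(1-\gamma)\frac{|\operatorname{Re}\zeta|}{|\zeta|^2}\qquad\text{whenever }|\operatorname{Re}\zeta|\ge b.\tag{1}$$

**Step 2: the strip.** The function $G(1/\zeta)\tau(\zeta)^K$ has a removable singularity at 0 and is bounded on the closed strip. By (1), its modulus is at most 1 on the two boundary lines. By the Phragmén–Lindelöf principle, the same bound holds inside. Using $|\tan z|\ge\tanh|\operatorname{Im}z|$,
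$$u(\zeta)\le K\ln\coth\frac{\pi|\operatorname{Im}\zeta|}{4b}\le\frac{2K}{e^{\pi|\operatorname{Im}\zeta|/(2b)}-1}\qquad\text{whenever }|\operatorname{Re}\zeta|<b.\tag{2}$$

**Step 3: an ellipse.** Let
$$B=1+\frac{2b}{\pi}\ln\Big(1+\frac{\lambda^2}{\gamma}\Big)=(1+o(1))\frac\lambda\pi,\qquad\zeta(\omega)=\sqrt B\cos\omega+iB\sin\omega .$$
If $|\operatorname{Re}\zeta(\omega)|<b$, then $\cos^2\omega<1/B$, so $|\operatorname{Im}\zeta(\omega)|\ge B\sin^2\omega>B-1$. At such points (2) gives $u\le2\gamma K/\lambda^2$, and also $|\operatorname{Re}\zeta|/|\zeta|^2\le(B-1)^{-2}$. Together with (1), this shows that on the whole ellipse
$$u(\zeta)\le\gamma K\Big(-(1-\gamma)\frac{|\operatorname{Re}\zeta|}{|\zeta|^2}+\frac2{\lambda^2}+\frac1{(B-1)^2}\Big).\tag{3}$$

The function $w(v)=2v/\big(\sqrt B+B+(\sqrt B-B)v^2\big)$ is analytic on the closed unit disc. It satisfies $w(0)=0$ and $w(e^{-i\omega})=1/\zeta(\omega)$. Since $\ln|G(w(v))|$ is subharmonic, $\ln|G(0)|$ is at most the average of $u(\zeta(\omega))$. Finally,
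$$\frac1{2\pi}\int_0^{2\pi}\frac{|\operatorname{Re}\zeta(\omega)|}{|\zeta(\omega)|^2}\,d\omega=\frac2\pi\int_0^1\frac{\sqrt B\,dp}{B+(B^2-B)p^2}=\frac2\pi\cdot\frac{\arctan\sqrt{B-1}}{\sqrt{B^2-B}}=\frac{\pi+o(1)}{\lambda}.$$
Averaging (3) completes the proof. ∎

### Proof for Lemma 3

We choose an even analytic function with the right size, approximate it by an even polynomial, and read off $\sigma$. Set
$$\rho=1-\gamma\lambda^2,\qquad Y=\frac{2b}{\pi}\ln\frac{1+\rho^2}{1-\rho^2}=(1+o(1))\frac\lambda\pi,\qquad\Lambda=\frac{\gamma K}{1-3\gamma}.$$
Then $\tau(iY)=i\rho^2$.

**Step 1: an even function.** Using the principal square root, let
$$F(w)=\exp\big(-\Lambda\sqrt{w^2+Y^{-2}}\big).$$
This function is even, real on the real axis, and analytic off the two cuts $\{iv:v\in\mathbb R,\ |v|\ge1/Y\}$. The quantity $2(\operatorname{Re}\sqrt z)^2=|z|+\operatorname{Re}z$ does not decrease when a positive number is added to $z$. Therefore
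$$|F(w)|\le e^{-\Lambda|\operatorname{Re}w|}\le1.\tag{4}$$

**Step 2: an even polynomial.** The function $f(\zeta)=F(1/\zeta)$ is analytic off the segment $[-iY,iY]$, including at infinity. In the strip it therefore has a Laurent expansion $f=\sum_{k\in\mathbb Z}a_k\tau^k$, valid for $\rho^2<|\tau|<1$. The $a_k$ are real and vanish for odd $k$. By (4) and Cauchy's estimate, $|a_{-k}|\le\rho^{2k}$ for $k\ge0$.

Let $U=\sum_{k>K}a_{-k}\tau^{-k}$. Let $\Gamma$ be the positively oriented curve $|\tau|=\rho$ in the strip, which surrounds the segment. On $\Gamma$ we have $|U|\le\rho^K/(1-\rho)$.

The function $f-U$ extends to an even meromorphic function on the strip. Its only pole is at 0 and has order at most $K$. Write its principal part as $P(1/\zeta)$ and put $G=F(0)+P$. Then $G$ is a real even polynomial of degree at most $K$, and $G(0)=F(0)=e^{-\Lambda/Y}$.

For $\zeta$ outside $\Gamma$, Cauchy's formula gives
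$$\frac1{2\pi i}\oint_\Gamma\frac{f(\xi)}{\zeta-\xi}\,d\xi=f(\zeta)-F(0),\qquad\frac1{2\pi i}\oint_\Gamma\frac{(f-U)(\xi)}{\zeta-\xi}\,d\xi=P(1/\zeta).$$
Hence $F(1/\zeta)-G(1/\zeta)$ is the same integral of $U$.

On $\Gamma$ we have $\xi=\frac{4b}\pi\arctan\tau$, so $\Gamma$ has length at most $2\pi\cdot\frac{4b}{\pi}(1-\rho)^{-1}$. Since $|\operatorname{Re}\arctan\tau|\le\arctan|\tau|$, the distance from $\Gamma$ to the lines $\operatorname{Re}\zeta=\pm b$ is at least
$$\frac{4b}\pi\Big(\frac\pi4-\arctan\rho\Big)\ge\frac{4b}\pi\cdot\frac{1-\rho}2 .$$
It follows that
$$|F(w)-G(w)|\le\frac{2\rho^K}{(1-\rho)^3}\le2\gamma^{-3}e^{-\gamma K\lambda^2}\qquad\text{if }w=0\text{ or }|\operatorname{Re}(1/w)|\ge b.\tag{5}$$

**Step 3: the coefficients.** Substitute $w=(z-1)/(1-\gamma z)$. Then $z=(1+w)/(1+\gamma w)$ and $1+\gamma w=(1-\gamma)/(1-\gamma z)$. Define
$$S(z)=\frac{G(w)}{(1+\gamma w)^K},\qquad S_0(z)=\frac{F(w)}{(1+\gamma w)^K}.$$
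The function $S$ is a real polynomial $\sum_{n=0}^K\sigma_nz^n$, and $G_\sigma=G$. So $\sigma$ is invisible and $\sum_n\sigma_n=e^{-\Lambda/Y}$, which is the first claim.

Let $Q=1+1/(8Y^2)$ and suppose $|z|\le Q$. For small $\gamma$ we have $|w|\le3$. Moreover $w$ avoids the cuts, because $w=iv$ with $|v|\ge1/Y$ would give
$$|z|^2=\frac{1+v^2}{1+\gamma^2v^2}\ge\frac{Y^2+1}{Y^2+\gamma^2}>Q^2.$$
Also $|1+\gamma w|^{-K}\le(1-\gamma|\operatorname{Re}w|)^{-K}\le e^{\Lambda|\operatorname{Re}w|}$. By (4), $S_0$ is analytic with $|S_0|\le1$ on $|z|\le Q$.

If $|z|\le1$, then $w=0$ or $\operatorname{Re}(1/w)\le-b$. So (5) gives
$$|S(z)-S_0(z)|\le2\gamma^{-3}e^{3\Lambda-\gamma K\lambda^2}\le(K+1)^{-2}.$$
The last inequality holds for small $\gamma$ and all $K\ge1/\gamma$, because then $\gamma K(\lambda^2-4)\ge\ln8+5\lambda+2\ln(\gamma K)$.

Cauchy's estimates for $S_0$ and $S-S_0$ now give $|\sigma_n|\le Q^{-n}+(K+1)^{-2}$. Since $8<\pi^2$, for small $\gamma$ we conclude that
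$$\sum_n|\sigma_n|\le8Y^2+2\le\lambda^2,\qquad\sum_nn|\sigma_n|\le64QY^4+1\le\lambda^4 .\qquad∎$$

### Proof for Lemma 4

Let $n=2k+1\ge K/2$ be the number of votes used. The reliability of their majority is nondecreasing in each $m_i$. When all $m_i$ equal $p$, it vanishes at $p=0$ and has derivative $n\binom{2k}k4^{-k}(1-p^2)^k$. For $p^2\le1/n$ this derivative is at least $n\cdot(2n)^{-1/2}\cdot\frac12$. Integrating up to $\min\{\gamma,n^{-1/2}\}$ gives reliability at least $\min\{1,\gamma\sqrt n\}/\sqrt8\ge\frac14\min\{1,\gamma\sqrt K\}$. ∎

### Proof for Lemma 5

Let $\mathbb E_t$ condition on the earlier rounds and on $(y_t,m_t)$. Omitting $t$, put $\ell_q=\sum_jq_j\ell_j$ and $D=\sum_iq_iD_i$. Then $D=2\ell_q(1-\ell_q)$ and $|\ell_q-\ell_i|=D_i$. Since $h_{ij}=h_{ji}$,
$$\sum_iq_is_i=-\kappa D,\qquad|s_i|\le(H+1)D_i .$$
We have $\ell_i-\ell_j=y(x_j-x_i)/2$, and $h_{ij}$ is conditionally independent of $(x_i,x_j)$. Hence
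$$\mathbb E_t[\ell_q-\ell_i+s_i]\le(\beta-\kappa)\,\mathbb E_tD_i.\tag{6}$$
Below we use $e^v\le1+v+v^2$ for $|v|\le1$.

**Part (a).** In round $t$, the logarithm of the total unnormalized weight increases by at most $\theta\beta D_t+\theta^2(H+1)^2$, where $D_t$ is that round's value of $D$. Therefore
$$-\sum_ts_{i,t}\le\beta\sum_tD_t+\frac{\ln N}\theta+\theta(H+1)^2T\le2\beta L_{\rm alg}+2(H+1)\sqrt{T\ln N}.$$
By (6), $\mathbb E[L_{\rm alg}-L_i]\le-\mathbb E\sum_ts_{i,t}$, and the claim follows.

**Part (b), Step 1: the estimated regret.** Put $r_i=-s_i-\frac{3g}8D$. The last term is the same for all experts, so $q_{i,t}\propto\exp(\theta\sum_{t'<t}r_{i,t'})$. We have $\sum_iq_ir_i=-gD/8$.

Also $|r_i|\le(H+1)D_i+D$ and $\sum_iq_iD_i^2\le D$. Minkowski's inequality then gives $\sum_iq_ir_i^2\le(H+2)^2D$. Thus
$$\sum_iq_ie^{\theta r_i}\le1-\theta gD/8+\theta^2(H+2)^2D\le1 .$$
It follows that $\exp(\theta\sum_{t\le T}r_{i,t})\le N$ for every $i$ and $T$.

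**Step 2: the true regret.** Averaged over $I$ and $J$, the algorithm's loss in a round is
$$\bar\ell=\ell_q-\frac12\sum_{j\ne k}q_jq_k\mathbf 1\{x_j\ne x_k\}\,y\phi_{jk}.$$
So $|\bar\ell-\ell_q|\le D/2$, and by conditional independence $\mathbb E_t[\bar\ell-\ell_q]\le-\frac g2\mathbb E_tD$.

Let $X_i=\bar\ell-\ell_i-r_i$. By (6) and $\beta\le g/8$,
$$\mathbb E_tX_i\le-\frac g8\,\mathbb E_t[D_i+D].$$
Moreover $|X_i|\le(H+2)(D_i+D)$, so $X_i^2\le2(H+2)^2(D_i+D)$. The choice of $\theta$ now gives $\mathbb E_te^{\theta X_i}\le1$.

Hence $M_T=\sum_i\exp(\theta\sum_{t\le T}X_{i,t})$ is a nonnegative supermartingale with $M_0=N$. By Step 1, $e^{\theta R_T}\le NM_T$. Jensen's inequality gives the bound in expectation. The maximal inequality $\mathbb P(\sup_TM_T>N/\delta)\le\delta$ gives the other bound. ∎

### Proof for Lemma 6

**Step 1: two worlds.** Rounds are i.i.d. In each round $y$ is uniform, and independently the reliabilities $m$ of experts $3,\dots,N$ are drawn from $|\sigma|$. In world $+$, experts 1 and 2 have reliabilities $(1,\gamma)$ if $\sigma(m)>0$, and $(\gamma,1)$ otherwise. World $-$ exchanges experts 1 and 2.

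The negative part $\sigma^-$ has mass $(1-\mu)/2$. So expert 1 in world $+$, and expert 2 in world $-$, err with probability $(1-\gamma)(1-\mu)/4$.

**Step 2: the observations.** A round's predictions are equivalent to the triple $(x_1,\ x_1x_2,\ v)$, where $v=x_1\cdot(x_3,\dots,x_N)$. Because $y$ is uniform, $x_1$ is uniform and independent of the other two entries.

With probability $(1+\gamma)/2$, independently of $m$, experts 1 and 2 agree. Both are then right, and $v$ has law $\sum_m|\sigma(m)|P_m$ in either world. If they disagree, $v$ has law $\sum_m(\sigma^+(m)P_m+\sigma^-(m)P_{-m})$ in world $+$. In world $-$ the roles of $\sigma^+$ and $\sigma^-$ are exchanged. So the two laws of one round's observations are within total variation distance $\Delta$.

**Step 3: the algorithm's loss.** Choose the world uniformly at random and fix $t$. Replace the first $t-1$ observations by independent ones from world $+$. This changes the probability of error in round $t$ by at most $T\Delta$, and it makes the past independent of round $t$.

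In round $t$, which of experts 1 and 2 is infallible is a fair coin, independent of $(y,x_3,\dots,x_N)$. Given $x_1\ne x_2$, the value of $x_1$ is therefore independent of $(y,x_3,\dots,x_N)$. Any guess of $y$ from $x_3,\dots,x_N$ errs with probability at least $(1-\alpha)/2$.

So the algorithm errs in round $t$ with probability at least $(1-\gamma)(1-\alpha)/4-T\Delta$. Subtracting the loss in Step 1 and summing over $t$ proves the first claim.

**Step 4: committed algorithms.** Suppose $\Delta=0$. In both worlds, replace each round independently with probability $1/2$ by a round with uniform $y$ and reliabilities $(1,1,\gamma,\dots,\gamma)$. The observations still have the same law in both worlds. A committed choice $a(t)$ is therefore independent of the world and of round $t$.

Averaged over the worlds, experts 1 and 2 err with probability $(1-\gamma)/8$. Every other expert errs with probability at least $(1-\gamma)/4$. So $\mathbb EL_{\rm alg}\ge(1-\gamma)T/8$ in at least one world. In each world, some expert has expected loss $(1-\gamma)(1-\mu)T/8$. ∎

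### Proof for Lemma 7

Consider the signed measure $\sum_m\sigma(m)P_m$. Under it, the integral of a product of $k$ distinct votes is $\binom Kk^{-1}\sum_n\sigma_ne_k(m^{(n)})$. If $\sigma$ is invisible, this vanishes for odd $k$. The measure is then invariant under $x\mapsto-x$, so $\Delta=0$.

For $\alpha$, the triangle inequality lets us treat each $n$ separately. The two laws being compared are exchangeable, so their total variation distance equals that of the vote counts
$$n+\mathrm{Bin}\big(K-n,\tfrac{1+\gamma}2\big)\qquad\text{and}\qquad\mathrm{Bin}\big(K-n,\tfrac{1-\gamma}2\big).$$
We must bound this distance by $2(n+\gamma K)/\sqrt K$. That is trivial if $n>K/2$, so assume $n\le K/2$.

Let $Z\sim\mathrm{Bin}(K-n,\frac12)$. Each biased coin has Kullback–Leibler divergence at most $\gamma^2$ from a fair one. By Pinsker's inequality, each of the two binomials is within $\gamma\sqrt{K/2}$ of $Z$. By unimodality, the distance between $Z$ and $Z+1$ is $\max_k\mathbb P(Z=k)\le(K-n+1)^{-1/2}\le\sqrt{2/K}$. The total is at most $\gamma\sqrt{2K}+n\sqrt{2/K}$. ∎

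### Proof for Theorem 1

**Part (a).** Let $K=N-2$. By Lemma 6, it suffices to find a normalized $\sigma$ with $\Delta=0$ and $\mu-\alpha\ge5\sqrt\gamma$.

If $K=0$, the unit mass has $\mu=1$ and $\alpha=\Delta=0$.

If $1\le K<1/\gamma$, take $\sigma_n=\binom Kn(-\gamma)^n(1-\gamma)^{-K}$, for which $G_\sigma\equiv1$. Here $\|\sigma\|_1=(\frac{1+\gamma}{1-\gamma})^K\le e^3$, and $|\sigma|/\|\sigma\|_1$ is the law $\mathrm{Bin}(K,\frac\gamma{1+\gamma})$. After normalization $\mu\ge e^{-3}$. Lemma 7 gives $\Delta=0$ and $\alpha\le4\gamma\sqrt K\le4\sqrt\gamma$, which is enough for small $\gamma$.

If $1/\gamma\le K\le(1-\varepsilon)N^*$, take $\sigma$ from Lemma 3. Lemma 7 gives $\Delta=0$. Before normalization,
$$\mu\ge\gamma^{1/2-\varepsilon/4},\qquad\alpha\le\frac{2(\lambda^4+\gamma K\lambda^2)}{\sqrt K}\le4\lambda^4\sqrt\gamma .$$
After normalization, $\mu-\alpha\ge\lambda^{-2}(\gamma^{-\varepsilon/4}-4\lambda^4)\sqrt\gamma\ge5\sqrt\gamma$ for small $\gamma$.

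**Part (b).** Let $K=\lceil(1+\varepsilon/2)N^*\rceil$. For small $\gamma$ we have $1/\gamma\le K\le N-2$. Give each pair $K$ referees from among the other experts. Theorem 2 gives
$$\beta_K\le\gamma^{1/2+\varepsilon/8}\le\sqrt\gamma/32 .$$
By Lemmas 1 and 4 we obtain a $(\beta_K,\ \sqrt\gamma/4,\ 2\cdot4^K)$-referee system. Lemma 5(b) applies, with $\theta^{-1}=e^{O(K)}$. ∎

### Proof for Theorem 3

Let $K=N-2$. The vector with $G_\sigma\equiv1$ from the previous proof shows that $\beta_K>0$. A maximizer in Lemma 1 therefore has $\|\sigma\|_1=1$ and $\mu=\beta_K$. Lemmas 6 and 7 give the lower bound.

Lemma 5(a), with an optimal $h$ for each pair, gives the upper bound. The asymptotic formula follows from Theorem 2, because $\ln\lambda$ is negligible compared with $\gamma N/\lambda$. ∎

### Proof for Theorem 4

Taking $\nu_0$ small makes $\gamma$ small. Then $N\ge1/\gamma$, so $\nu\ge\gamma$ and $N\le\nu^{-2}$.

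**Step 1: the upper bound.** Suppose first that $\gamma N\le3\lambda^2$. Then $N\le9\lambda^4/\nu$ and $\lambda\le2\ln(1/\nu)$. The bound $e^{O(N)}$ from the proof of Theorem 1(b) suffices.

Otherwise let $K=\lceil\nu^{-1}\ln^4(1/\nu)\rceil\le2\lambda^4/\nu\le2N/9$. For each pair, form $K$ disjoint blocks of at least $N/(2K)$ other experts. By Lemma 4, the block majorities are independent votes with reliabilities at least $\gamma':=\frac16\sqrt{\nu/K}$.

We have $\gamma'K\ge\frac16\ln^2(1/\nu)$, and $\ln(1/\gamma')/\ln(1/\nu)\to1$ as $\nu\to0$. Since $2\pi/6>1.04$, it follows that $K\ge1.04\,N^*(\gamma')$ for small $\nu$. The argument for Theorem 1(b), applied to these votes with $\gamma'$ in place of $\gamma$, gives $V_T\le e^{O(K)}\ln N=e^{O(K)}$.

**Step 2: a measure for the lower bound.** Now let $K=N-2$ and $d=\lfloor1/(40000\nu)\rfloor$, which is large. Lagrange interpolation at the integers $-d,\dots,d$ shows that every odd polynomial $p$ of degree at most $2d$ satisfies $p(1/2)=\sum_{j=1}^dc_jp(j)$, where
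$$c_j=(-1)^{j-1}\frac{W\,j\,u_j}{j^2-1/4},\qquad u_j=\binom{2d}{d+j}\Big/\binom{2d}d,\qquad W=\prod_{k=1}^d\Big(1-\frac1{4k^2}\Big)\le\frac{45}{64}.$$
The $c_j$ alternate in sign and decrease in absolute value, and $|c_j|\le\frac{15}{16}u_j/j$. Also $\sum_{j=1}^du_j\le4^d/\big(2\binom{2d}d\big)\le\sqrt d$.

Let $\sigma$ put mass 1 at $(\gamma,\dots,\gamma)$ and mass $-c_j$ at $(2j\gamma,\dots,2j\gamma)$ for $1\le j\le d$. These points lie in $[\gamma,1]^K$ because $\nu\ge\gamma$. Then $\mu\ge1-c_1\ge1/16$ and $\sum_m|\sigma(m)|\le2\sqrt d$. The case $n=0$ of Lemma 7, applied at each of these reliabilities, gives
$$\alpha\le2\sqrt K\Big(\gamma+\sum_j2j\gamma|c_j|\Big)\le6\sqrt{\nu d}\le\frac1{32}.$$
After normalization, $\mu-\alpha\ge1/(64\sqrt d)$.

**Step 3: bounding $\Delta$.** The density of $P_m$ with respect to the uniform law is $\prod_i(1+m_ix_i)$. By the interpolation identity, the density of $\sum_m\sigma(m)(P_m-P_{-m})$ has no Fourier coefficients of degree at most $2d$. For the normalized $\sigma$, each coefficient of degree $k$ has absolute value at most $2(2d\gamma)^k$. By Cauchy–Schwarz, Parseval's identity and $\binom Kk\le(eK/k)^k$,
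$$\Delta^2\le4\sum_{k>2d}\binom Kk(2d\gamma)^{2k}\le4\sum_{k>2d}(2e\nu d)^k\le4\sum_{k>2d}16^{-k}\le16^{-2d}.$$
Lemma 6 with $T=4^d$ now gives $V_T\ge4^d/(512\sqrt d)-1\ge2^d$ for large $d$. ∎
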